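\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\lsc}{lower semicontinuous}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\zb}{\bar{z}}
\newcommand{\condP}{\textup{(P$_\eps$)}}
\newcommand{\condM}{\textup{(M$_\eps$)}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cco}{\overline{co}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Approximate monotone polars of subdifferentials]
{Approximate monotone polars of subdifferentials and the distance to convexity}
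\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a proper lower semicontinuous function on a Banach space. Assume that the $\eps$-enlarged monotone polar of its subdifferential is nonempty at every point of the convex hull of $\dom f$, or that the subdifferential is $2\eps$-monotone. For $\eps=0$, either assumption makes $f$ convex. We show that for $\eps>0$ Jensen's inequality, at affinely independent points with weights $\lambda_i$, can fail by $\eps$ times the Shannon entropy of the weights, and that it never fails by more, up to a remainder $30\eps(\sum\lambda_i^2)^{1/5}$. In dimension $n$, the largest possible gap between $f$ and its closed convex envelope is $\eps(\log n+o(1))$. Every infinite-dimensional Banach space carries a Lipschitz function which satisfies both assumptions and lies at infinite uniform distance from all convex functions.
\end{abstract}


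\maketitle

For a Banach space $X$ and a number $\eps\ge0$, the \textit{$\eps$-polar} of a graph $T\subset X\times X^*$ is
$$
T^\eps:=\{(x,x^*)\in X\times X^* : \la y^*-x^*,y-x\ra\ge-\eps,\quad\forall (y,y^*)\in T\}.
$$
The set $T^0$ is the monotone polar of \cite{MLS05}, and for monotone $T$ the set $T^\eps$ is the enlargement studied in \cite{BIS97,MLT96}. Lassonde \cite{Las14} proved, for any subdifferential $\del f$ of a proper \lsc\ function $f$, that $(x,x^*)\in(\del f)^0$ exactly when $f-x^*$ is nondecreasing on each ray issued from $x$. The point $x$ then minimizes $f-x^*$, so a large polar forces $f$ to be convex. This note determines how much of that conclusion survives for $\eps>0$.

We consider two ways of saying that the approximate polar is large:
\ps
\condP\quad $(\del f)^\eps(x)\ne\emptyset$ for every $x\in\co(\dom f)$;
\ps
\condM\quad $\del f\subset(\del f)^{2\eps}$, that is, $\del f$ is $2\eps$-monotone.
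\ps\noindent
The first says that each such $x$ solves, within $\eps$, the Minty variational inequality of some linear perturbation of $f$. The second relaxes the convexity criterion of \cite{Pol90,CJT94}; the factor $2$ makes the results the same for both conditions. For points $x_1,\dots,x_N\in\dom f$ and a probability vector $\lambda$, we compare the \textit{Jensen defect} with the entropy:
$$
J_f:=f\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_if(x_i),
\qquad
H(\lambda):=\sum_i\lambda_i\log\frac1{\lambda_i}.
$$

Section \ref{sec:minty} adapts the argument of \cite{Las14} to $\eps$-polars, where a logarithmic correction appears. In Section \ref{sec:examples} we construct, for any affinely independent points and any positive weights, a Lipschitz function satisfying both conditions with $J_f=\eps H(\lambda)$. Section \ref{sec:jensen} contains the main estimate: under either condition, in any Banach space,
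$$
J_f\le\eps H(\lambda)+30\,\eps\Big(\sum_i\lambda_i^2\Big)^{1/5}.
$$
In Section \ref{sec:distance} we conclude that the largest gap between $f$ and its closed convex envelope in dimension $n$ is $\eps(\log n+o(1))$, and that the gap can be infinite in every infinite-dimensional Banach space. In each of the latter spaces we also find the exact supremum of $J_f$ for $L$-Lipschitz functions and points at mean distance at most $R$ from their barycenter. It is $\eps+\eps\log(LR/\eps)$ when $LR\ge\eps$.

The closest earlier work concerns functions whose two-point Jensen defects are at most $\eps$. Hyers and Ulam \cite{HU52} showed that in finite dimension they are uniformly close to convex functions. Dilworth, Howard and Roberts \cite{DHR02} found the largest gap to the convex envelope, which is $\eps(\log_2n+O(1))$, and Casini and Papini \cite{CP93} showed that there is no bound in infinite dimension. These results do not settle our problem. Small two-point defects imply neither \condP\ nor \condM: the standard example, the entropy on a simplex (see \cite{DHR00}), has a gradient which is not $\delta$-monotone for any $\delta$. In the other direction, two-point defects can equal $\eps$ under \condM, so \cite{DHR02} cannot give a leading term below $\eps\log_2n$. We know of no earlier lower bound under \condP\ or \condM\ that grows with the dimension. Monotonicity up to an error proportional to $\|y-x\|$ is a different question, for which we refer to \cite{DJL09}.

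%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate Minty variational inequalities}\label{sec:minty}

Throughout, $X$ is a real Banach space, $f:X\to\xR$ is proper and \lsc, and $\eps>0$. Logarithms are natural, and a term with zero weight is read as $0$. The radial subderivative of $f$ at $y\in\dom f$ is
$$
f'(y;d):=\liminf_{s\searrow0}\frac{f(y+sd)-f(y)}{s}.
$$

The word \textit{subdifferential} has the meaning given to it in \cite{Las14}. Thus $\del f$ contains the subdifferential $\del_{cx}f$ of convex analysis and is contained in the Clarke subdifferential $\del_Cf$; one has $\del(f-x^*)=\del f-x^*$; and $0\in\del f(y)+\del\varphi(y)$ whenever $\varphi$ is convex, Lipschitz near $y\in\dom f$, and $f+\varphi$ has a local minimum at $y$. We fix such a $\del$, and use it only through the next two facts. The first follows from \cite[Theorem 2.1]{JL14} with the direction $x-y$.

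\medbreak\noindent
{\bf Lower Estimate \cite{JL14}}.
{\it For $y\in\dom f$ and $x\in X$, there are $(y_k,y_k^*)\in\del f$ with $y_k\to y$ and
\begin{equation}\label{lower}
f'(y;x-y)\le\liminf_k\,\la y_k^*,x-y_k\ra.
\end{equation}}

The second comes from the proof of \cite[Theorem 2.1]{Las14}. It is obtained by choosing the direction $x-y'$ at the point $y'$ in the definition of the Clarke subderivative $f^\uparrow(y;x-y)$.

\medbreak\noindent
{\bf Upper Estimate \cite{Las14}}.
{\it For $(y,y^*)\in\del f$ and $x\in X$,
\begin{equation}\label{upper}
\la y^*,x-y\ra\le\limsup_{\substack{s\searrow0,\ y'\to y\\ y'\in\dom f}}\frac{f(y'+s(x-y'))-f(y')}{s}.
\end{equation}}

They yield the following version of \cite[Theorem 3.1]{Las14}. It shows in particular that $(\del f)^\eps$ does not depend on the choice of $\del$.

\begin{proposition}\label{rays}
For $(x,x^*)\in X\times X^*$, the following are equivalent:\ps
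{\rm(a)} $(x,x^*)\in(\del f)^\eps$,\ps
{\rm(b)} $f'(y;x-y)\le\la x^*,x-y\ra+\eps$ for every $y\in\dom f$,\ps
{\rm(c)} $(f-x^*)(y+s(x-y))\le(f-x^*)(y)+\eps\log\frac1{1-s}$ for every $y\in X$ and $s\in[0,1[$.
\end{proposition}

\begin{proof}
By (\ref{lower}), (a) implies (b), and by (\ref{upper}), (c) implies (a). Assume (b), let $y\in\dom f$, and put $y_s:=y+s(x-y)$. The function
$$
\psi(s):=(f-x^*)(y_s)+\eps\log(1-s)
$$
is \lsc\ on $[0,1[$. Since $x-y_s=(1-s)(x-y)$, its lower right Dini derivative at any point where it is finite equals
$$
\frac{f'(y_s;x-y_s)-\la x^*,x-y_s\ra-\eps}{1-s}\le0.
$$
The mean value inequality \cite[Lemma 3.1]{JL14} gives $\psi(s)\le\psi(0)$, which is (c).
\end{proof}

One element of the $\eps$-polar gives no approximate minimality. For instance, $f=-\eps\log(1+\|\cdot\|)$ satisfies (c) with $(x,x^*)=(0,0)$ and is unbounded below. This is why \condP\ and \condM\ ask for many elements.

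Condition \condM\ also has a consequence for subderivatives.

\begin{lemma}\label{pairs}
Assume \condM. If $x,y\in\dom f$ and if the real numbers $\alpha,\beta$ satisfy $\alpha\le f'(x;y-x)$ and $\beta\le f'(y;x-y)$, then $\alpha+\beta\le2\eps$.
\end{lemma}

\begin{proof}
By (\ref{lower}), there are $(x_k,x_k^*)\in\del f\subset(\del f)^{2\eps}$ with $x_k\to x$ and $\alpha\le\liminf_k\la x_k^*,y-x_k\ra$. For $s\in{]0,1[}$, Proposition \ref{rays} gives
$$
f(y+s(x_k-y))+s\la x_k^*,y-x_k\ra\le f(y)+2\eps\log\frac1{1-s}.
$$
By lower semicontinuity, $f(y+s(x-y))-f(y)+s\alpha\le2\eps\log\frac1{1-s}$. Divide by $s$ and let $s\searrow0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonconvex functions with a large approximate polar}\label{sec:examples}

The lower bounds in our theorems all come from one construction.

\begin{proposition}\label{construction}
Let $C\subset X$ be nonempty and convex, and let $\nu:C\to{]0,\infty[}$ be a supremum of affine functions that are nonnegative on $C$. Let $L>0$, and assume that
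\begin{equation}\label{deff}
f(x):=\inf_{c\in C}\big(L\|x-c\|-\eps\log\nu(c)\big)
\end{equation}
is finite at some point. Then $f$ is $L$-Lipschitz on $X$ and satisfies both \condP\ and \condM.
\end{proposition}

\begin{proof}
An infimum of $L$-Lipschitz functions that is finite somewhere is $L$-Lipschitz. Let $\varphi:=L\dist(\cdot,C)$, a continuous convex function. For $c,c'\in C$ and $s\in[0,1[$, the assumption on $\nu$ gives
$$
\nu((1-s)c+sc')\ge(1-s)\nu(c).
$$
Use the point $(1-s)c+sc'$ in (\ref{deff}), and recall that $L\|y-c\|\ge\varphi(y)$. For all $x,y\in X$ we get
\begin{align*}
f(y+s(x-y))
&\le(1-s)L\|y-c\|+sL\|x-c'\|-\eps\log\nu(c)+\eps\log\tfrac1{1-s}\\
&\le L\|y-c\|-\eps\log\nu(c)+s\big(L\|x-c'\|-\varphi(y)\big)+\eps\log\tfrac1{1-s}.
\end{align*}
Taking the infimum over $c$ and $c'$ leads to
$$
f(y+s(x-y))\le f(y)+s(\varphi(x)-\varphi(y))+\eps\log\tfrac1{1-s}.
$$
Hence, by (\ref{upper}),
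\begin{equation}\label{epssub}
\la y^*,x-y\ra\le\varphi(x)-\varphi(y)+\eps,\quad\forall(y,y^*)\in\del f,\ \forall x\in X.
\end{equation}
Adding two such inequalities proves \condM. Next, for any $x\in X$ there is $x^*\in\del_{cx}\varphi(x)$. It satisfies $\varphi(x)-\varphi(y)\le\la x^*,x-y\ra$ for all $y$, so $x^*\in(\del f)^\eps(x)$ by (\ref{epssub}). This proves \condP.
\end{proof}

\begin{theorem}\label{entropylower}
Let $x_1,\dots,x_N\in X$ be affinely independent, and let $\lambda$ be a probability vector with positive coordinates. There is a Lipschitz function $f:X\to\R$ satisfying \condP\ and \condM\ such that $J_f=\eps H(\lambda)$.
\end{theorem}

\begin{proof}
Let $C$ be the simplex with vertices $x_i$, and define $\nu$ in barycentric coordinates by
$$
\nu\Big(\sum_ia_ix_i\Big):=\max_i\frac{a_i}{\lambda_i}\ge1.
$$
The function $-\eps\log\nu$ is $L$-Lipschitz on $C$ for some $L>0$. With this $L$, the function (\ref{deff}) coincides with $-\eps\log\nu$ on $C$. Thus $f(\sum_i\lambda_ix_i)=0$ and $f(x_i)=\eps\log\lambda_i$.
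\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Jensen inequality with an entropy term}\label{sec:jensen}

We now show that the defect in Theorem \ref{entropylower} is nearly the largest possible. Put $\xb:=\sum_i\lambda_ix_i$. If $0\in(\del f)^\eps(x)$ for all $x\in\co(\dom f)$, this is easy. Indeed, Proposition \ref{rays}, applied to the ray that reaches $x_i$ from the barycenter of the other points, gives $f(\xb)\le f(x_i)+\eps\log(1/\lambda_i)$, whence $J_f\le\eps H(\lambda)$. In general these $N$ rays carry different functionals $x^*$, which do not cancel. If all the rays start from $\xb$, the functionals cancel but the logarithm diverges. We shall use rays of the first kind over a short distance and rays of the second kind for the rest of the way, and match the two by a random choice of origin.
\ps
Let $e_1,\dots,e_N$ be the canonical basis of $\R^N$, let $\Delta$ be its convex hull, and let $|\cdot|$ be the Euclidean norm. We call $g\in C^1(\R^N)$ \textit{admissible} if
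\begin{equation}\label{adm}
\sum_j\mu_j\la\nabla g(z_j),\zb-z_j\ra\le1
\end{equation}
for every finite convex combination $\zb=\sum_j\mu_jz_j$ in $\R^N$. Admissibility is preserved by adding an affine function and by restricting to a coordinate subspace.

The first lemma reduces the problem to admissible functions. The symmetrization in its proof is the classical one for monotone sets \cite{Min62}.

\begin{lemma}\label{smoothing}
Assume \condP\ or \condM, and let $x_1,\dots,x_N\in\dom f$. There are admissible functions $g_k$ such that $\eps g_k(a)\to f(\sum_ia_ix_i)$ for every $a\in\Delta$.
\end{lemma}

\begin{proof}
Write $Aa:=\sum_ia_ix_i$, and consider the Moreau envelopes
$$
h_k(z):=\min_{a\in\Delta}\Big(f(Aa)+\frac k2|z-a|^2\Big),\quad z\in\R^N.
$$
They are finite and locally Lipschitz, and they increase to $f\circ A$ on $\Delta$. Suppose that $h_k$ is differentiable at $z$, and let $a$ be a minimizer. Then $z^*:=\nabla h_k(z)=k(z-a)$. Comparing $a$ with $a+s(b-a)$ for small $s>0$ gives
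\begin{equation}\label{prox}
\la z^*,b-a\ra\le f'(Aa;Ab-Aa),\quad\forall b\in\Delta.
\end{equation}

Let $\zb=\sum_j\mu_jz_j$ be a convex combination of points of differentiability, with corresponding $a_j$ and $z_j^*$, and let $\bar a:=\sum_j\mu_ja_j$. We claim that
$$
\sigma:=\sum_j\mu_j\la z_j^*,\bar a-a_j\ra\le\eps.
$$
Under \condP, choose $x^*\in(\del f)^\eps(A\bar a)$. By (\ref{prox}) and Proposition \ref{rays}\,(b),
$$
\sigma\le\sum_j\mu_j\big(\la x^*,A\bar a-Aa_j\ra+\eps\big)=\eps.
$$
Under \condM, (\ref{prox}) and Lemma \ref{pairs} give
$$
\sigma=\frac12\sum_{j,l}\mu_j\mu_l\big(\la z_j^*,a_l-a_j\ra+\la z_l^*,a_j-a_l\ra\big)\le\eps.
$$
The claim is proved. Since $z_j=a_j+z_j^*/k$, it follows that
$$
\sum_j\mu_j\la z_j^*,\zb-z_j\ra
=\sigma+\frac1k\Big(\Big|\sum_j\mu_jz_j^*\Big|^2-\sum_j\mu_j|z_j^*|^2\Big)\le\eps.
$$

For any finite family $(z_j)$, Rademacher's theorem shows that this inequality applies to the family $(z_j-v)$ for almost every $v\in\R^N$. Therefore the convolution of $h_k/\eps$ with a smooth compactly supported probability density is admissible. Take for $g_k$ such a convolution with $|\eps g_k-h_k|\le1/k$ on $\Delta$.
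\end{proof}

\begin{lemma}\label{tools}
Let $g$ be admissible.\ps
{\rm(a)} For each $z\in\R^N$ there is $p(z)\in\R^N$ such that, for $d\in\R^N$ and $0<s\le s'$,
$$
g(z+s'd)\ge g(z+sd)+(s'-s)\la p(z),d\ra-\log(s'/s).
$$

{\rm(b)} For $w\in\Delta$ and $0<t\le1$,
$$
\sum_iw_i\,g(w+t(e_i-w))\le\sum_iw_i\,g(e_i)+\log(1/t).
$$

{\rm(c)} Suppose that $\lambda$ maximizes $g$ on $\Delta$. If $y\in\Delta$, $r\ge0$ and $y_i\le(1+r)\lambda_i$ for all $i$, then $g(y)\ge g(\lambda)-4\sqrt r$.
\end{lemma}

\begin{proof}
(a) Let $\phi(v):=\la\nabla g(z+v),v\ra$. Its convex hull $\co\phi$ is nowhere $+\infty$, and $(\co\phi)(0)\ge-1$ by (\ref{adm}). So $\co\phi$ is a finite convex function and has a subgradient $p(z)$ at $0$. Thus $\phi(v)\ge\la p(z),v\ra-1$ for all $v$. With $v=sd$, this reads $\frac{d}{ds}g(z+sd)\ge\la p(z),d\ra-1/s$, and we integrate.

(b) Apply (a) with $z=w$, $d=e_i-w$, $s=t$, $s'=1$, and sum with the weights $w_i$. The linear terms cancel.

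(c) If $r=0$, then $y=\lambda$. Let $r>0$ and $\psi(s):=g(\lambda+s(y-\lambda))$. Inequality (\ref{adm}) for two points with equal weights gives
$$
\psi'(\beta)-\psi'(\alpha)\ge-\frac4{\beta-\alpha}\quad\mbox{for }\alpha<\beta.
$$
Take $\beta=s$ and $\alpha=-(1-s)/r$, and integrate over $s\in[0,1]$:
$$
\psi(1)-\psi(0)-r\big(\psi(0)-\psi(-1/r)\big)\ge-4\int_0^1\frac{ds}{s+(1-s)/r}\ge-4\sqrt r.
$$
The last step holds because the integral is the reciprocal of the logarithmic mean of $1$ and $1/r$, and this mean is at least the geometric mean. The point $\lambda-(y-\lambda)/r$ belongs to $\Delta$, so $\psi(-1/r)\le\psi(0)$, and (c) follows.
\end{proof}

For $0<\kappa\le1/2$ and $\lambda\in\Delta$, put
$$
B_\kappa(\lambda):=\sum_i\lambda_i\log\Big(\frac1{\lambda_i}+\frac1{\kappa^4}\Big)+26\kappa.
$$
The next lemma is the main step.

\begin{lemma}\label{random}
Let $g$ be admissible, and suppose that it attains its maximum on $\Delta$ at a point $\lambda$ with positive coordinates. Then, for $0<\kappa\le1/2$,
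$$
g(\lambda)-\sum_i\lambda_ig(e_i)\le B_\kappa(\lambda).
$$
\end{lemma}

\begin{proof}
Let $u:=g(\lambda)-g$, $d_i:=e_i-\lambda$ and $t:=\kappa^4$. We have to bound $\sum_i\lambda_iu(e_i)$. For $\zeta\in[0,1]^N$, set
$$
z(\zeta):=\lambda-\sum_j\zeta_j\lambda_jd_j,\qquad\theta(\zeta):=\sum_j\lambda_j\zeta_j.
$$
The coordinates of $z(\zeta)$ are
\begin{equation}\label{coord}
z(\zeta)_i=\lambda_i\big(1+\theta(\zeta)-\zeta_i\big).
\end{equation}
So $z(\zeta)\in\Delta$, and Lemma \ref{tools}\,(c) gives
\begin{equation}\label{box}
0\le u(z(\zeta))\le4\sqrt{\theta(\zeta)}\le4.
\end{equation}
For $\zeta$ in the finite set $\Omega:=\{0,1-\kappa\}^N$, put
$$
b_i(\zeta):=\max\{0,-\la p(z(\zeta)),d_i\ra\},
$$
with $p$ as in Lemma \ref{tools}\,(a). Let $\zeta^i\in\Omega$ be obtained from $\zeta$ by setting its $i$th coordinate to $1-\kappa$.

\ps
\textit{Step 1. For every $\zeta\in\Omega$,}
\begin{equation}\label{tilt}
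\sum_i\lambda_ib_i(\zeta)\le10/\kappa.
\end{equation}
Let $I:=\{i:b_i(\zeta)>0\}$ and $d:=-\sum_{i\in I}\lambda_id_i$, so that $\la p(z(\zeta)),d\ra=\sum_i\lambda_ib_i(\zeta)$. For $0\le s\le\kappa$ we have $z(\zeta)+sd=z(\zeta+s\mathbf 1_I)$, with $\zeta+s\mathbf 1_I\in[0,1]^N$. Lemma \ref{tools}\,(a) with $s=\kappa/2$ and $s'=\kappa$, together with (\ref{box}), yields
$$
\frac\kappa2\sum_i\lambda_ib_i(\zeta)\le4+\log2\le5.
$$

\ps
\textit{Step 2. For every $\zeta\in\Omega$ and every $i$,}
\begin{equation}\label{short}
u(z(\zeta)+td_i)\le4\sqrt{\theta(\zeta)}+\log\Big(1+\frac{t}{(1-\kappa)\lambda_i}\Big)+t\,b_i(\zeta^i).
\end{equation}
If $t\le\zeta_i\lambda_i$, then $z(\zeta)+td_i=z(\zeta-(t/\lambda_i)e_i)$, and (\ref{box}) suffices. Otherwise, let $s:=(1-\kappa)\lambda_i$ and $s':=s+t-\zeta_i\lambda_i$. Then $s<s'\le s+t$ and
$$
z(\zeta^i)+sd_i=z(\zeta-\zeta_ie_i),\qquad z(\zeta^i)+s'd_i=z(\zeta)+td_i.
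$$
By (\ref{box}), the value of $u$ at the first of these points is at most $4\sqrt{\theta(\zeta)}$. Lemma \ref{tools}\,(a) at $z(\zeta^i)$, in the direction $d_i$, now gives (\ref{short}).

\ps
\textit{Step 3. Passage to the vertices.}
Let $\zeta\in\Omega$. Since $t\le\kappa$, the vector $\zeta/(1-t)$ lies in $[0,1]^N$. By (\ref{coord}), the point $w:=z(\zeta/(1-t))$ belongs to $\Delta$ and satisfies $w_i\le2\lambda_i$. Moreover,
$$
w+t(e_i-w)=z(\zeta)+td_i.
$$
Combining Lemma \ref{tools}\,(b) with (\ref{short}), we obtain
\begin{equation}\label{long}
\sum_iw_iu(e_i)\le\sum_iw_i\log\Big(\frac1t+\frac1{(1-\kappa)\lambda_i}\Big)
+4\sqrt{\theta(\zeta)}+2t\sum_i\lambda_ib_i(\zeta^i).
\end{equation}

\ps
\textit{Step 4. Averaging.}
Let the $\zeta_i$ be independent, equal to $1-\kappa$ with probability $\kappa^2$ and to $0$ otherwise. Then $\E\,\theta(\zeta)=\E\,\zeta_i\le\kappa^2$ for every $i$. Hence $\E\sqrt{\theta(\zeta)}\le\kappa$, and $\E\,w_i=\lambda_i$ by (\ref{coord}). By independence, the law of $\zeta^i$ is the law of $\zeta$ conditioned on $\zeta_i=1-\kappa$. As $b_i\ge0$, this gives $\E\,b_i(\zeta^i)\le\kappa^{-2}\,\E\,b_i(\zeta)$. By (\ref{tilt}), the expectation of the last term of (\ref{long}) is therefore at most $20t/\kappa^3=20\kappa$. Taking expectations in (\ref{long}), we find
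$$
\sum_i\lambda_iu(e_i)\le\sum_i\lambda_i\log\Big(\frac1t+\frac1{\lambda_i}\Big)+\log\frac1{1-\kappa}+24\kappa.
$$
Since $\log\frac1{1-\kappa}\le2\kappa$, the right-hand side is at most $B_\kappa(\lambda)$.
\end{proof}

Because $B_\kappa$ is concave, the assumption that $\lambda$ is a maximum point can be removed.

\begin{theorem}\label{jensen}
Let $X$ be a Banach space, and let $f:X\to\xR$ be proper, \lsc\ and satisfy \condP\ or \condM. For $N\ge2$, $x_1,\dots,x_N\in\dom f$ and $\lambda\in\Delta$, one has\ps
{\rm(a)} $J_f\le\eps\big(H(\lambda)+30(\sum_i\lambda_i^2)^{1/5}\big)$,\ps
{\rm(b)} $J_f\le\eps\big(\log N+30N^{-1/5}\big)$,\ps
{\rm(c)} $J_f\le\eps\big(\log(N-1)+4\big)$.
\end{theorem}

\begin{proof}
Let $B$ be either one of the functions $B_\kappa$ or the constant $\log(N-1)+4$. It is continuous and concave on $\Delta$, since $s\mapsto s\log(1/s+K)$ is concave on $[0,1]$ for $K>0$. We claim that, for every admissible $g$,
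$$
D(a):=g(a)-\sum_ia_ig(e_i)-B(a)\le0,\quad\forall a\in\Delta.
$$

Let $\mu$ maximize $D$ on $\Delta$. Restrict $g$ and $B$ to the coordinates $i$ with $\mu_i>0$, and let $\Delta'$ be the corresponding face, with $N'\le N$ vertices. As $\mu$ is in the relative interior of $\Delta'$, there is an affine function $\ell$ with $\ell\ge B$ on $\Delta'$ and $\ell(\mu)=B(\mu)$. The function
$$
\tilde g(a):=g(a)-\sum_ia_ig(e_i)-\ell(a)
$$
is admissible on $\R^{N'}$. It is at most $D$ on $\Delta'$ and equals $D$ at $\mu$, so $\mu$ maximizes it on $\Delta'$. Affine functions have no Jensen defect, so
$$
D(\mu)=\tilde g(\mu)-\sum_i\mu_i\tilde g(e_i)-B(\mu).
$$

If $B=B_\kappa$, Lemma \ref{random} gives $D(\mu)\le0$. If $B$ is the constant, let $t:=1/(N-1)$. The point $\mu+t(e_i-\mu)$ satisfies the assumption of Lemma \ref{tools}\,(c) with $r_i:=t(1-\mu_i)/\mu_i$. Parts (b) and (c) of that lemma give
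$$
\tilde g(\mu)-\sum_i\mu_i\tilde g(e_i)\le\log\frac1t+4\sum_i\mu_i\sqrt{r_i}
\le\log\frac1t+4\sqrt{t(N'-1)}\le B.
$$
This proves the claim.

Applying the claim to the functions $g_k$ of Lemma \ref{smoothing} and letting $k\to\infty$, we get $J_f\le\eps B(\lambda)$. This contains (c). With $S:=\sum_i\lambda_i^2$, we have
$$
B_\kappa(\lambda)=H(\lambda)+\sum_i\lambda_i\log(1+\lambda_i\kappa^{-4})+26\kappa
\le H(\lambda)+S\kappa^{-4}+26\kappa,
$$
and the choice $\kappa=S^{1/5}/2$ gives (a). By concavity of the logarithm,
$$
B_\kappa(\lambda)\le\log(N+\kappa^{-4})+26\kappa\le\log N+N^{-1}\kappa^{-4}+26\kappa,
$$
and the choice $\kappa=N^{-1/5}/2$ gives (b).
\end{proof}

\textit{Example}.
Some remainder is needed in (a). Let $f(x):=\eps(|x|-1)^2$ on $\R$. It is convex on each half-line, and for $x\le0\le y$ its Clarke subgradients satisfy
$$
(y^*-x^*)(y-x)\ge2\eps(y-x-2)(y-x)\ge-2\eps.
$$
So \condM\ holds, while the points $\pm1$ with equal weights give $J_f=\eps>\eps\log2$. We do not claim that the exponent $1/5$ is optimal.

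%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Distance to convex functions}\label{sec:distance}

Let $\cco f$ be the function whose epigraph is the closed convex hull of the epigraph of $f$. Let $c_n$ be the least constant such that
$$
\cco f\le f\le\cco f+c_n\eps
$$
whenever $f$ is a proper \lsc\ function on an $n$-dimensional space satisfying \condP\ or \condM.

\begin{theorem}\label{finite}
For every $n\ge1$,
$$
\log(n+1)\le c_n\le\min\big\{\log n+4,\ \log(n+1)+30(n+1)^{-1/5}\big\}.
$$
In particular, $c_n-\log n\to0$. The same bounds hold if only Lipschitz functions satisfying both \condP\ and \condM\ are allowed.
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem \ref{entropylower} with $N=n+1$ and equal weights, and note that $(\cco f)(\sum_i\lambda_ix_i)\le\sum_i\lambda_if(x_i)$.

Let $c$ be the stated upper bound. By Carath\'eodory's theorem \cite[Corollary 17.1.5]{Roc70}, $(\co f)(x)$ is the infimum of $\sum_i\lambda_if(x_i)$ over the convex combinations $x=\sum_i\lambda_ix_i$ of $n+1$ points. Theorem \ref{jensen} thus gives $f-c\eps\le\co f$. The left-hand side is \lsc, so $f-c\eps\le\cco f$.
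\end{proof}

The lower bound is not caused by nonsmoothness. On $\R^n$, inequality (\ref{epssub}) for the Clarke subdifferential is preserved when $f$ and $\varphi$ are convolved with the same mollifier. Hence $C^\infty$ functions satisfying both conditions give gaps arbitrarily close to $\eps\log(n+1)$.
\ps
In infinite dimension there is no bound in terms of $\eps$ alone. A Lipschitz condition restores one on bounded sets, and the best estimate of the Jensen defect is the same in every space.

\begin{theorem}\label{infinite}
Let $X$ be an infinite-dimensional Banach space.\ps
{\rm(a)} There is an $\eps$-Lipschitz function $f:X\to\R$ satisfying \condP\ and \condM\ such that $\sup_X|f-h|=\infty$ for every convex function $h$ on $X$.\ps
{\rm(b)} Let $L,R>0$ with $LR\ge\eps$. Consider all $L$-Lipschitz functions $f:X\to\R$ satisfying \condP\ or \condM, and all finite convex combinations $\xb=\sum_i\lambda_ix_i$ with $\sum_i\lambda_i\|x_i-\xb\|\le R$. Then
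$$
\sup J_f=\eps+\eps\log\frac{LR}{\eps}.
$$
The supremum is unchanged if both conditions are required.
\end{theorem}

\begin{proof}
(a) Take a biorthogonal sequence $(v_i,v_i^*)_{i\ge1}$ in $X\times X^*$, scaled so that $\|v_i^*\|=1$. Let
$$
C:=\{x\in X:\la v_i^*,x\ra\ge0,\ \forall i\},\qquad\nu(c):=1+\sup_i\la v_i^*,c\ra.
$$
The function $\log\nu$ is $1$-Lipschitz on $C$. So the function $f$ of Proposition \ref{construction}, with $L=\eps$, equals $-\eps\log\nu$ on $C$. For the points $Nv_1,\dots,Nv_N$ with equal weights,
$$
J_f=-\eps\log2+\eps\log(N+1),
$$
which is unbounded. On the other hand, $J_f\le2\sup_X|f-h|$ for every convex $h$.

(b) Lemma \ref{smoothing} and Lemma \ref{tools}\,(b) give, for $0<t\le1$,
$$
\sum_i\lambda_if(\xb+t(x_i-\xb))\le\sum_i\lambda_if(x_i)+\eps\log\frac1t.
$$
The left-hand side is at least $f(\xb)-tLR$. Taking $t=\eps/(LR)$ proves the upper bound.

For the reverse inequality, let $\gamma>1$ and $N\ge2$. Dvoretzky's theorem \cite{Dvo61} provides $x_1,\dots,x_N\in X$ with
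$$
\frac R\gamma|a|\le\Big\|\sum_ia_ix_i\Big\|\le R|a|,\quad\forall a\in\R^N.
$$
With equal weights, $\|x_i-\xb\|\le R$ for all $i$. Let $C$ be the simplex with vertices $x_i$, let $\nu(\sum_ia_ix_i):=\max_ia_i$, and define $f$ by (\ref{deff}). By Proposition \ref{construction}, $f$ is $L$-Lipschitz and satisfies both conditions. We have $f(x_i)\le0$, and $\|c-\xb\|\ge(R/\gamma)(\nu(c)-1/N)$ for $c\in C$. Consequently,
$$
J_f\ge f(\xb)\ge\inf_{s>0}\Big(\frac{LR}{\gamma}s-\eps\log s\Big)-\frac{LR}N
=\eps+\eps\log\frac{LR}{\gamma\eps}-\frac{LR}N.
$$
It remains to let $N\to\infty$ and $\gamma\to1$.
\end{proof}

\end{document}
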